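\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\CP}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Approximation of compact operators by convolution-product expansions: an exact barrier in spectral norm}
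\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolution-product expansion of order $m$ is a sum of $m$ terms, each a multiplication followed by a convolution. We ask how well these expansions approximate, in spectral norm, a compact operator on the circle of which only bounds $\sigma_1\geq\sigma_2\geq\dots\to0$ on the singular values are known. As $m$ grows, the worst case error does not tend to zero. We prove that it decreases to the positive root $\delta$ of
$\sum_k(\sigma_k-\delta)_+^2=\delta^2$.
The limit is $\sqrt r/(1+\sqrt r)$ for contractions of rank at most $r$, and $1/2$ for the Hilbert-Schmidt unit ball. For operators of rank one and norm one, the error $1/2+\epsilon$ is always reached with $O(\epsilon^{-2})$ terms, while no fixed number of terms guarantees $1/2-\epsilon$. The same threshold governs sums of circulant-diagonal products of size $n$: above it the required order is bounded independently of $n$, and below it some matrices require an order at least proportional to $\sqrt{\log n}/\log\log n$.
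\end{abstract}

\section*{Acknowledgments}

This work grew out of two remarks of Escande and Weiss \cite{EW}: their worst case operator has rank one, and their analysis leaves operator norms open. Borrowed arguments are credited where they are used.

\section{Introduction}\label{sec:intro}

Space varying blurs, and other integral operators that look locally like convolutions, are commonly replaced in computations by operators of the form
\begin{equation}\label{eq:cp}
 H_mu=\sum_{k=1}^m h_k\star(w_k\odot u),
\end{equation}
where $\star$ is the convolution and $\odot$ the pointwise product. Following \cite{EW}, we call \eqref{eq:cp} a \emph{convolution-product expansion of order $m$} (several later papers say product-convolution). On a periodic grid with $n$ points, $H_m$ is a sum of $m$ products of a circulant and a diagonal matrix, and applying it costs $O(mn\log n)$ operations.

The filters $h_k$ and the windows $w_k$ have been obtained by interpolation \cite{NO}, by a singular value decomposition (SVD) \cite{FlR}, by optimization \cite{Denis} and by adaptive sampling \cite{Alger}. The error analyses in \cite{EW,BEW,Alger} use the Hilbert-Schmidt norm, for which the best expansion is known. If $H$ has kernel $K$, it is the truncated SVD of the \emph{time varying impulse response} (TVIR) $T(x,y)=K(x+y,y)$.

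Escande and Weiss \cite{EW} proved that this error decays like $m^{-s}$ when $T(x,\cdot)$ is bounded in $H^s$. They noticed that the operator showing the sharpness of the rate has rank one, and concluded that it is poorly suited to such expansions. In Hilbert-Schmidt norm, the failure is indeed complete: for any $m$, the relative error on a rank one operator can be arbitrarily close to $1$. However, the accuracy of the products $H_mu$ is measured by the spectral norm $\|\cdot\|$, which is controlled in \cite{EW} only through $\|\cdot\|\leq\|\cdot\|_{HS}$. Let $\Err_m(H)$ be the infimum of $\|H-H_m\|$ over all expansions of order $m$. We are led to three questions:
\begin{itemize}
 \item[i)] Does $\Err_m(H)$ tend to zero uniformly over the operators of rank one and norm one?
 \item[ii)] More generally, what do the singular values of $H$ itself, as opposed to those of its TVIR, guarantee about $\Err_m(H)$?
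 \item[iii)] Which accuracies can be guaranteed with an order that does not depend on the grid size?
\end{itemize}
We are not aware of earlier work on them. The Eckart-Young theorem does not apply, because the change of variables from $K$ to $T$ does not preserve the spectral norm.

All three are answered by one formula. Let $\sigma=(\sigma_k)_{k\geq1}$ be a nonzero nonincreasing sequence tending to zero, and let $\K(\sigma)$ be the set of operators on the circle whose singular values satisfy $\sigma_k(H)\leq\sigma_k$. We prove that
\begin{equation}\label{eq:main}
 \lim_{m\to\infty}\ \sup_{H\in\K(\sigma)}\Err_m(H)=\delta,\qquad\text{where }\delta>0\text{ solves }\ \sum_{k\geq1}(\sigma_k-\delta)_+^2=\delta^2 .
\end{equation}
This number always lies in $[\sigma_1/2,\sigma_1)$. For rank one and norm one, we obtain more precisely, for every $m$,
\begin{equation}\label{eq:mainrank1}
 \frac12\ \leq\ \sup_{\rank H=1,\ \|H\|=1}\Err_m(H)\ \leq\ \frac12+\frac{3}{2\sqrt m}.
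\end{equation}
Thus a bounded number of terms removes almost half of any rank one operator, although the SVD may remove almost nothing, and no bounded number of terms can be guaranteed to remove more than half. The upper bounds hold on all grids with the same constants. The lower bounds hold up to any fixed tolerance on grids of size $n\geq\exp(C(m\log m)^2)$. No smoothness is assumed anywhere. The operators giving the lower bounds are highly oscillatory, so there is no conflict with the rates of \cite{EW}.

Section \ref{sec:notation} sets the notation and states the two combinatorial theorems that we use. Section \ref{sec:prelim} reduces the problem to one on Hadamard products. The upper and lower bounds in \eqref{eq:main} are proved in sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:summary} collects the results and draws some consequences.

\section{Notation}\label{sec:notation}

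The \emph{domain} is either the circle $\Omega=\R/\Z$ or its subgroup $\Omega_n=\{0,1/n,\dots,(n-1)/n\}$, with the uniform probability measure. Functions are complex valued. We set $\zeta(t)=\exp(2\mathrm i\pi t)$, $e_\xi(y)=\zeta(\xi y)$ and $\hat u[\xi]=\int u\,\overline{e_\xi}$. On $\Omega_n$, frequencies are taken modulo $n$. We write $g^*u$ for the scalar product and $fg^*$ for the operator $u\mapsto(g^*u)f$.

The spectral, Hilbert-Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$. For matrices, $\odot$ is the Hadamard product, $\otimes$ is the Kronecker product, and $\langle Z,X\rangle=\sum Z_{\alpha\beta}X_{\alpha\beta}$. Recall that $|\langle Z,X\rangle|\leq\|Z\|_*\|X\|$.

The set of operators \eqref{eq:cp} with $h_k,w_k\in L^2$ is denoted $\CP_m$, so that $\Err_m(H)=\inf_{H_m\in\CP_m}\|H-H_m\|$.

The \emph{density} of a subset of a finite set is its relative cardinality. A \emph{rectangle} in a matrix is a product of a set of rows and a set of columns, called its \emph{sides}. We write $[d]=\{1,\dots,d\}$.

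\begin{lemma}[{Forbidden intersections \cite[Theorem 1.5]{FR}, see also \cite{DK}}]\label{lem:FR}
For each $0<\nu<1/4$ there is $c(\nu)>0$ with the following property. Let $d\geq1$ and $l$ be integers with $\nu d\leq l\leq(1/2-\nu)d$. Let $\mathcal F,\mathcal G$ be families of subsets of $[d]$, the product of whose densities exceeds $\exp(-c(\nu)d)$. Then $|x\cap z|=l$ for some $x\in\mathcal F$ and $z\in\mathcal G$.
\end{lemma}

\begin{lemma}[{Density theorem \cite[Corollary 1.2]{FPS}}]\label{lem:FPS}
Let $(p_\alpha)$ and $(q_\beta)$ be finite families in $\R^D$ and let $\lambda\in\R$. If the set of pairs $(\alpha,\beta)$ with $p_\alpha\cdot q_\beta>\lambda$ has density at least $\gamma>0$, then it contains a rectangle whose sides both have density at least $\gamma^{D+1}(D+1)^{-40D}$.
\end{lemma}

This is the case $k=2$, $t=1$ of the cited result, which is stated for distinct points. To allow repetitions, raise $\lambda$ slightly and then perturb the points. This leaves the set of pairs unchanged.

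\section{Preliminary facts}\label{sec:prelim}

\subsection{The class of operators and examples}

\begin{definition}[Class $\K(\sigma)$ and barrier]
Throughout the paper, $\sigma=(\sigma_k)_{k\geq1}$ is a nonincreasing sequence with $\sigma_1>0$ and limit $0$. An operator or a matrix $H$ belongs to $\K(\sigma)$ if it is compact and $\sigma_k(H)\leq\sigma_k$ for all $k$. The \emph{barrier} $\delta(\sigma)$ is the positive solution $\delta$ of $\sum_k(\sigma_k-\delta)_+^2=\delta^2$.
\end{definition}

\begin{lemma}\label{lem:delta}
The barrier exists and is unique. It satisfies $\sigma_1/2\leq\delta(\sigma)<\sigma_1$ and $\delta(\sigma)\leq\|\sigma\|_2/2$.
\end{lemma}
\begin{proof}
The function $t\mapsto\|(\sigma-t)_+\|_2-t$ is continuous and strictly decreasing on $(0,\infty)$, nonnegative at $\sigma_1/2$ and negative at $\sigma_1$. For the last claim, set $\tau=(\sigma-\delta)_+$. Since $\|\tau\|_1\geq\|\tau\|_2=\delta$, we have
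$\|\sigma\|_2^2\geq\sum_{\tau_k>0}(\tau_k+\delta)^2\geq\delta^2+2\delta\|\tau\|_1+\delta^2\geq4\delta^2$.
\end{proof}

\begin{example}\label{ex:rank}
Contractions of rank at most $r$ correspond to $\sigma_1=\dots=\sigma_r=1$ and $\sigma_{r+1}=0$. The equation is $\sqrt r(1-\delta)=\delta$, hence $\delta=\sqrt r/(1+\sqrt r)$. For any sequence with $\sigma_2\leq\sigma_1/2$, the barrier is $\sigma_1/2$.
\end{example}

\begin{example}\label{ex:chirp}
On $\Omega_n$ with $n$ odd, let $f=n^{-1/2}\sum_\xi e_\xi$ and $H=fe_0^*$. This is a version of the worst case operator of \cite{EW}. Its TVIR is $n^{-1/2}\sum_\xi e_\xi(x)e_\xi(y)$. Keeping $m$ terms of this sum is optimal in Hilbert-Schmidt norm. The residual has rank one, so the error is $\sqrt{1-m/n}$ in both norms.

Now take the chirp $w(j/n)=\zeta(j^2/n)$, whose Fourier coefficients have modulus $n^{-1/2}$, and define $h$ by $\hat h=\hat f/\hat w$. The operator $Xu=h\star(w\odot u)$ is unitary and maps $e_0$ to $f$. Hence $X=H+R$, where $R$ vanishes on $e_0$ and maps $e_0^\perp$ isometrically onto $f^\perp$. Therefore $\|H-X/2\|=\|H-R\|/2=1/2$, with a single term.
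\end{example}

\subsection{Convolution-product expansions as Hadamard products}

For $H_m$ as in \eqref{eq:cp}, set $b(\xi,y)=\sum_{k=1}^m\hat h_k[\xi]w_k(y)$. Then
\begin{equation}\label{eq:symbol}
 \widehat{H_mu}[\xi]=\int b(\xi,y)\zeta(-\xi y)u(y)\,dy,\qquad\text{hence}\qquad\|b(\xi,\cdot)\|_{L^2}\leq\|H_m\|.
\end{equation}
With the input in space and the output in frequency, an expansion is thus the product of a kernel of rank at most $m$ by a kernel of modulus one.

\begin{definition}
A \emph{phase matrix} is a finite matrix $U$ whose entries have modulus $1$. For $A$ of the same size as $U$, we set
\begin{equation}
 \CP_m(U)=\{B\odot U:\ \rank B\leq m\},\qquad\Err_m(A;U)=\inf_{X\in\CP_m(U)}\|A-X\|.
\end{equation}
\end{definition}

The set $\CP_m(U)$ is stable under left and right multiplication by diagonal matrices, and $\CP_m(U)+\CP_{m'}(U)\subset\CP_{m+m'}(U)$. Passing to a submatrix, or extending from a submatrix by zeros, does not increase the order.

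\subsection{Discretization}

The next two lemmas carry upper and lower bounds from phase matrices to operators.

\begin{lemma}\label{lem:up}
Assume that $\Err_m(A;U)\leq c$ for every phase matrix $U$ and every matrix $A\in\K(\sigma)$ of the same size. Then $\Err_m(H)\leq c$ for every $H\in\K(\sigma)$, on $\Omega$ and on every $\Omega_n$.
\end{lemma}
\begin{proof}
Let $U_{\xi j}=\zeta(-\xi j/n)$. On $\Omega_n$, use normalized point masses as the input basis and $(e_\xi)$ as the output basis. By \eqref{eq:symbol}, $\CP_m$ becomes $\CP_m(U)$, and the claim follows.

On $\Omega$, fix $\epsilon>0$. Let $\chi_j=\sqrt n\,\one_{[j/n,(j+1)/n)}$ and $A_{\xi j}=e_\xi^*H\chi_j$, for $|\xi|\leq M$ and $0\leq j<n$. We identify matrices with operators through these orthonormal systems. Since $H$ is compact, we can fix $M$ so that $\|H-A\|\leq\epsilon$ for all large $n$. As $A\in\K(\sigma)$, there is $X=B\odot U\in\CP_m(U)$ with $\|A-X\|\leq c+\epsilon$. Define $H_m\in\CP_m$ by $b(\xi,\cdot)=\sum_jB_{\xi j}\chi_j$ for $|\xi|\leq M$, and $b(\xi,\cdot)=0$ otherwise. On the support of $\chi_j$, we have $|\zeta(-\xi y)-U_{\xi j}|\leq2\pi M/n$. Since $\|B\|_{HS}=\|X\|_{HS}\leq\sqrt{2M+1}\,\|X\|$,
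\begin{equation}
 \|H_m-X\|_{HS}\leq\frac{2\pi M}{n}\sqrt{2M+1}\,(\sigma_1+c+\epsilon).
\end{equation}
Letting $n\to\infty$ gives $\Err_m(H)\leq c+2\epsilon$.
\end{proof}

In the other direction, Kronecker's substitution places a given bilinear phase inside the Fourier kernel.

\begin{lemma}\label{lem:down}
Let $P\geq2$ be an integer and let $L\geq2P$ be a multiple of $P$. Let $(\bv_\alpha)$ be $n_1$ distinct vectors of $\Z^D$ with entries of modulus less than $P/2$. Let $(\bw_\beta)$ be vectors of $\Z^D$ that are distinct modulo $P$. Set $U_{\alpha\beta}=\zeta(\bv_\alpha\cdot\bw_\beta/P)$ and let $A$ be a matrix of the same size. On $\Omega$, and on every $\Omega_n$ with $n\geq L^{D+1}$, there is an operator $H$ with the same nonzero singular values as $A$ such that, for all $m$,
\begin{equation}
 \Err_m(H)\geq\Err_m(A;U)-\frac{4\pi D^2P\sqrt{n_1}}{L}\,\|A\|.
\end{equation}
The kernel of $H$ is real if $A$ is real, the set $\{\bv_\alpha\}$ is symmetric, and opposite vectors index equal rows of $A$.
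\end{lemma}
\begin{proof}
Reduce the entries of $\bw_\beta$ to $\{0,\dots,P-1\}$ and set
\begin{equation}
 \xi_\alpha=-\sum_{t=0}^{D-1}\bv_\alpha[t]L^t,\qquad y_\beta=\frac1P\sum_{t=0}^{D-1}\bw_\beta[t]L^{-t},\qquad I_\beta=[y_\beta,y_\beta+L^{-D-1}).
\end{equation}
The $\xi_\alpha$ are distinct integers of modulus at most $PL^{D-1}$, so they are also distinct modulo $n$. The $y_\beta$ are distinct multiples of $1/(PL^{D-1})$ in $[0,1)$, so the intervals $I_\beta$ are disjoint. Each of them meets $\Omega_n$.

In the sum $-\xi_\alpha y_\beta=P^{-1}\sum_{t,t'}\bv_\alpha[t]\bw_\beta[t']L^{t-t'}$, the terms with $t>t'$ are integers. Those with $t=t'$ add up to $\bv_\alpha\cdot\bw_\beta/P$, and the others contribute at most $D^2P/(4L)$ in modulus. Moreover $|\xi_\alpha(y-y_\beta)|\leq P/L^2$ on $I_\beta$. Hence
\begin{equation}\label{eq:phase}
 |\zeta(-\xi_\alpha y)-U_{\alpha\beta}|\leq\rho:=2\pi D^2P/L\qquad\text{for }y\in I_\beta .
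\end{equation}

Let $\chi_\beta$ be the indicator of $I_\beta$, normalized in $L^2$ of the domain, and let $H=\sum A_{\alpha\beta}\,e_{\xi_\alpha}\chi_\beta^*$. The claims on the singular values and on the kernel are immediate. In the infimum defining $\Err_m(H)$, we may assume that $\|H_m\|\leq2\|A\|$. Set $\tilde X_{\alpha\beta}=e_{\xi_\alpha}^*H_m\chi_\beta$ and $B_{\alpha\beta}=\int b(\xi_\alpha,y)\chi_\beta(y)\,dy$, so that $\rank B\leq m$. By \eqref{eq:symbol}, \eqref{eq:phase} and the Cauchy-Schwarz inequality,
\begin{equation}
 \|\tilde X-B\odot U\|_{HS}^2\leq\rho^2\sum_\alpha\|b(\xi_\alpha,\cdot)\|_{L^2}^2\leq4\rho^2n_1\|A\|^2 .
\end{equation}
We conclude with $\|H-H_m\|\geq\|A-\tilde X\|$.
\end{proof}

\section{Expansions that reach the barrier}\label{sec:upper}

Example \ref{ex:chirp} suggests a strategy for $H=uv^*$: find a contraction of low order that maps $v$ close to $u$, and divide it by two. For a unitary matrix and vectors with entries of constant modulus, diagonal factors doing this exactly are provided by the normal form of Idel and Wolf \cite{IW}. We need arbitrary vectors and arbitrary phase matrices, and we allow several terms in exchange.

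\subsection{Diagonal scaling}

The following lemma is proved by minimizing a potential, a standard method in matrix scaling \cite{Idel}.

\begin{lemma}\label{lem:scaling}
Let $U$ be a phase matrix, let $u,v$ be unit vectors with positive entries and let $p\geq1$ be an integer. There is a matrix $Y_{ij}=\exp(\lambda_i+\mu_j)U_{ij}$, with $\lambda,\mu$ real, such that
\begin{equation}\label{eq:marginals}
 \big((YY^*)^p\big)_{ii}=u_i^2\qquad\text{and}\qquad\big((Y^*Y)^p\big)_{jj}=v_j^2\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\begin{proof}
Consider the smooth function
\begin{equation}
 F(\lambda,\mu)=\frac1{2p}\log\tr(YY^*)^p-\sum_iu_i^2\lambda_i-\sum_jv_j^2\mu_j .
\end{equation}
It is unchanged when a constant is added to $\lambda$ or to $\mu$. On the subspace $\sum u_i^2\lambda_i=\sum v_j^2\mu_j=0$, we have $F\geq\log\|Y\|\geq\max\lambda+\max\mu$. The right-hand side tends to infinity with $(\lambda,\mu)$ on that subspace, since the weights are positive. Hence $F$ has a global minimizer. After adding a constant to $\lambda$, we may assume that $\tr(YY^*)^p=1$ there. The derivatives of $\tr(YY^*)^p$ in $\lambda_i$ and $\mu_j$ are $2p((YY^*)^p)_{ii}$ and $2p((Y^*Y)^p)_{jj}$, so $\nabla F=0$ is \eqref{eq:marginals}.
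\end{proof}

\subsection{Operators of rank one}

For large $p$, \eqref{eq:marginals} expresses $u_i^2$ and $v_j^2$ as averages over the leading singular vectors of $Y$. There may be many such vectors. We compress them to $m$ by a Gaussian projection followed by a normalization, as is done in proofs of Grothendieck inequalities \cite{Rietz,BOV}.

\begin{lemma}\label{lem:contraction}
Let $U$ be a phase matrix, let $u,v$ be unit vectors and let $m\geq1$. There is $X\in\CP_m(U)$ of the form $X=uv^*+R+\Delta$, where $R$ and $\Delta$ are supported in $\supp u\times\supp v$ and
\begin{equation}
 \|R\|\leq1,\qquad Rv=0,\qquad u^*R=0,\qquad\|\Delta\|_{HS}\leq3/\sqrt m .
\end{equation}
\end{lemma}
\begin{proof}
By restricting to the supports and multiplying by diagonal unitary matrices, we may assume that $u$ and $v$ have positive entries. Let $n_1$ be the number of rows, let $Y$ be given by lemma \ref{lem:scaling}, and let $Y=\sum_ks_kf_k(f'_k)^*$ be its SVD. Then $\sum_ks_k^{2p}=1$, so $\|Y\|\leq1$.

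Let $g\in\C^m$ be a row vector with independent circular Gaussian entries of variance $1/m$, and let $g_1,g_2,\dots$ be independent copies of $g$. Define two matrices with $m$ columns by
\begin{equation}
 S=\sum_ks_k^pf_kg_k,\qquad S'=\sum_ks_k^pf'_kg_k .
\end{equation}
Since $s^p(1-s)\leq1/p$ on $[0,1]$,
\begin{equation}
 \E\|YS'-S\|_{HS}^2=\E\|Y^*S-S'\|_{HS}^2=\sum_ks_k^{2p}(1-s_k)^2\leq n_1/p^2 .
\end{equation}
By \eqref{eq:marginals}, row $i$ of $S$ has the law of $u_ig$ and row $j$ of $S'$ has the law of $v_jg$. Let $Q$ and $Q'$ be obtained from $S$ and $S'$ by normalizing each row. Set $\tilde S=\diag(u)Q$ and $\tilde S'=\diag(v)Q'$. Then
\begin{equation}
 \E\|\tilde S-S\|_{HS}^2=\E\|\tilde S'-S'\|_{HS}^2=\E(\|g\|_2-1)^2\leq\E(\|g\|_2^2-1)^2=1/m .
\end{equation}
By the triangle inequality, each of $\|Y\tilde S'-\tilde S\|_{HS}^2$ and $\|Y^*\tilde S-\tilde S'\|_{HS}^2$ has expectation at most $(2/\sqrt m+\sqrt{n_1}/p)^2$. We take $p$ large and fix a realization for which their sum is at most $9/m$.

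Define $X_{ij}=Y_{ij}\sum_{l=1}^m\overline{Q_{il}}\,Q'_{jl}$. Then $X\in\CP_m(U)$. Let $Q^l$ and $Q'^{\,l}$ denote the columns of $Q$ and $Q'$. Since the rows are unit vectors, we have for all $z,z'$
\begin{equation}
 |z^*Xz'|\leq\sum_l\|Q^l\odot z\|_2\,\|Q'^{\,l}\odot z'\|_2\leq\|z\|_2\|z'\|_2 ,
\end{equation}
so $\|X\|\leq1$. Moreover,
\begin{equation}
 (Xv-u)_i=\sum_l\overline{Q_{il}}\,(Y\tilde S'-\tilde S)_{il},\qquad(X^*u-v)_j=\sum_l\overline{Q'_{jl}}\,(Y^*\tilde S-\tilde S')_{jl},
\end{equation}
which gives $\|Xv-u\|_2^2+\|X^*u-v\|_2^2\leq9/m$. It remains to set
\begin{equation}
 R=(I-uu^*)X(I-vv^*),\qquad\Delta=(Xv-u)v^*+u(X^*u-v)^*(I-vv^*),
\end{equation}
and to notice that the two terms of $\Delta$ are orthogonal for the Hilbert-Schmidt product.
\end{proof}

\begin{theorem}\label{thm:rank1}
Let $H$ have rank one, on $\Omega$ or on any $\Omega_n$. For all $m\geq1$,
\begin{equation}
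 \Err_m(H)\leq\Big(\frac12+\frac3{2\sqrt m}\Big)\|H\| .
\end{equation}
\end{theorem}
\begin{proof}
In lemma \ref{lem:contraction}, we have $\|uv^*-R\|=\max(1,\|R\|)=1$. Thus $uv^*-X/2=(uv^*-R-\Delta)/2$ has norm at most $1/2+3/(2\sqrt m)$. Apply lemma \ref{lem:up}.
\end{proof}

\subsection{Arbitrary singular values}

Treating the terms of the SVD one at a time does not work, because the remainder $R$ produced by one term acts on the singular vectors of the others. We first pass to vectors with disjoint supports.

\begin{lemma}\label{lem:cells}
Let $V$ be a matrix with at most $r$ orthonormal columns and let $0<\epsilon\leq1$. There are at most $(3\sqrt r/\epsilon)^{2r}$ unit vectors with disjoint supports such that the orthogonal projection $\Pi$ onto their span satisfies $\|V-\Pi V\|\leq\epsilon$.
\end{lemma}
\begin{proof}
Write each nonzero row of $V$ as $\rho_j\omega_j$, with $\rho_j>0$ and $\omega_j$ a unit vector. Then $\sum\rho_j^2\leq r$. The unit sphere has an $\epsilon/\sqrt r$-net with at most $(3\sqrt r/\epsilon)^{2r}$ points. Let $\tilde\omega_j$ be a point of the net nearest to $\omega_j$, and group the indices $j$ according to the value of $\tilde\omega_j$. Take the normalized restrictions of $(\rho_j)$ to the groups. The matrix $\tilde V$ with rows $\rho_j\tilde\omega_j$, and zero rows elsewhere, satisfies $\Pi\tilde V=\tilde V$ and $\|V-\tilde V\|_{HS}\leq\epsilon$.
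\end{proof}

\begin{theorem}\label{thm:upper}
Let $r\geq1$, $0<\epsilon\leq1$ and $m\geq2(3\sqrt r/\epsilon)^{4r+2}$. For every $H\in\K(\sigma)$, on $\Omega$ or on any $\Omega_n$,
\begin{equation}
 \Err_m(H)\leq\delta(\sigma)+\sigma_{r+1}+3\epsilon\sigma_1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\delta(\sigma)$. By lemma \ref{lem:up}, it suffices to bound $\Err_m(A;U)$ for a matrix $A\in\K(\sigma)$ and a phase matrix $U$. Let $A_r$ be the SVD of $A$ truncated at rank $r$. Lemma \ref{lem:cells}, applied to its left and right singular vectors, gives families $(u_a)$ and $(v_b)$ with projections $\Pi$ and $\Pi'$. The matrix $A'=\Pi A_r\Pi'$ belongs to $\K(\sigma)$, and $\|A-A'\|\leq\sigma_{r+1}+2\epsilon\sigma_1$.

Split each singular value $s$ of $A'$ as $\min(s,\delta)+(s-\delta)_+$. By the definition of $\delta$, this gives $A'=A^\flat+A^\sharp$ with
\begin{equation}
 A^\flat=\Pi A^\flat\Pi',\quad\|A^\flat\|\leq\delta,\qquad A^\sharp=\sum_{a,b}c_{ab}\,u_av_b^*,\quad\sum_{a,b}|c_{ab}|^2\leq\delta^2 .
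\end{equation}
Apply lemma \ref{lem:contraction} to each pair $(u_a,v_b)$, with order $\lceil9/\epsilon^2\rceil$, to get $X_{ab}=u_av_b^*+R_{ab}+\Delta_{ab}$. Then
\begin{equation}
 X=\sum c_{ab}X_{ab}=A^\sharp+R+\Delta,\qquad R=\sum c_{ab}R_{ab},\qquad\Delta=\sum c_{ab}\Delta_{ab},
\end{equation}
has order at most $\lceil9/\epsilon^2\rceil(3\sqrt r/\epsilon)^{4r}\leq m$.

Different pairs $(a,b)$ occupy different blocks of a block matrix. Hence $\|\Delta\|_{HS}\leq\epsilon\delta$ and, by the Cauchy-Schwarz inequality, $\|R\|^2\leq\sum|c_{ab}|^2\|R_{ab}\|^2\leq\delta^2$. The disjointness of the supports also gives $\Pi R=0$ and $R\Pi'=0$. Therefore $\|A^\flat-R\|=\max(\|A^\flat\|,\|R\|)\leq\delta$, and
\begin{equation}
 \|A'-X\|=\|A^\flat-R-\Delta\|\leq\delta+\epsilon\sigma_1 .\qedhere
\end{equation}
\end{proof}

\section{Operators that attain the barrier}\label{sec:lower}

We now build a phase matrix with two kinds of blocks, constant and oscillating. For $B\odot U$ to have a significant mean on an oscillating block, $B$ must be very large there. On a constant block, $B$ cannot be that large without making the norm of $B\odot U$ large. We place the constant blocks so that they meet every large rectangle. A matrix of low rank then cannot be large on many oscillating blocks, and essentially only the constant blocks are available to approximate the operator.

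\subsection{Low rank matrices with few large entries}

The first lemma shows that rare large entries of a low rank matrix are confined to few rows and columns. It combines sampling with the maximal volume principle \cite{GT}.

\begin{lemma}\label{lem:outliers}
Let $\rank B\leq m$, let $t\geq1$ be an integer, and assume that the entries with $|B_{\alpha\beta}|>\lambda$ have density at most $1/(2t^2)$. After deleting a set of rows and a set of columns, each of density at most $4m/t$, all entries have modulus at most $m^2\lambda$.
\end{lemma}
\begin{proof}
Say that a vector is \emph{covered} by a list if it is a combination of at most $m$ members of the list, with coefficients of modulus at most $1$. In a list of $t+1$ rows of $B$, select a basis of their span with maximal volume. By Cramer's rule, it covers the remaining members. Thus at most $m$ members are not covered by the other $t$.

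Draw $t$ rows and $t$ columns uniformly and independently. By exchangeability, the expected density of the rows not covered by the drawn rows is at most $m/(t+1)$. This density therefore exceeds $4m/t$ with probability less than $1/4$, and the same holds for columns. With probability at least $1/2$, the $t^2$ entries where the drawn rows and columns cross have modulus at most $\lambda$. Some draw thus has all three properties. For that draw, an entry in a covered row and a covered column is a combination of at most $m^2$ of these $t^2$ entries, with coefficients of modulus at most $1$.
\end{proof}

\subsection{A matrix almost orthogonal to all short expansions}

Let $d,l$ be positive integers and let $P$ be an odd prime. Rows and columns are indexed by the pairs $(x,i)$ with $x\subset[d]$ and $i\in\{\pm1,\dots,\pm(P-1)/2\}$. Set $N=P-1$, so that there are $M=2^dN$ such pairs. With $\varphi(x,z)=l-|x\cap z|$, define
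\begin{equation}\label{eq:gadget}
 U_{(x,i),(z,j)}=\zeta\Big(\frac{ij\,\varphi(x,z)}{P}\Big),\qquad\Phi_{(x,i),(z,j)}=\frac{\varphi(x,z)}{dM}.
\end{equation}

\begin{proposition}\label{prop:core}
Let $0<\nu<1/4$ and $0<\epsilon<1$. There is $C=C(\nu,\epsilon)$ such that, if $m\geq2$, $d\geq Cm\log m$, $\nu d\leq l\leq(1/2-\nu)d$ and $P\geq2^{Cd}$, then
\begin{equation}
 |\langle\Phi,X\rangle|\leq\epsilon\|X\|\qquad\text{for all }X\in\CP_m(U).
\end{equation}
\end{proposition}
\begin{proof}
Set
\begin{equation}
 t=\Big\lceil\frac{144m}{\epsilon^2}\Big\rceil,\quad\gamma=\frac1{2t^2},\quad\eta=\Big(\frac\gamma4\Big)^{2m+1}(2m+1)^{-80m},\quad\Lambda=\frac{2^{d+1}\sqrt m}{\eta}.
\end{equation}
For fixed $\epsilon$, we have $\log(1/\eta)=O(m\log m)$. We can therefore choose $C$ so that the hypotheses imply
\begin{equation}\label{eq:params}
 \eta^2/4>\exp(-c(\nu)d),\qquad P>d,\qquad4m^{5/2}\Lambda/\sqrt P\leq\epsilon/2 .
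\end{equation}
Let $X=(B\odot U)/M$, with $\rank B\leq m$ and $\|X\|\leq1$. We write $B^{xz}$ and $U^{xz}$ for the $N\times N$ blocks indexed by $(x,z)$.

\emph{Step 1: every rectangle with sides of density at least $\eta$ contains an entry of $B$ of modulus at most $\Lambda$.}
Let $\mathcal F$ be the family of sets $x$ such that at least $\eta N/2$ of the pairs $(x,i)$ lie in the first side. Define $\mathcal G$ in the same way for the second side. Both families have density at least $\eta/2$. By lemma \ref{lem:FR} and \eqref{eq:params}, there are $x\in\mathcal F$ and $z\in\mathcal G$ with $\varphi(x,z)=0$. All entries of $U^{xz}$ then equal $1$, so $B^{xz}/M$ is a submatrix of $X$. Hence
\begin{equation}
 \|B^{xz}\|_{HS}^2\leq m\|B^{xz}\|^2\leq m\,4^dN^2 .
\end{equation}
The rectangle contains at least $\eta^2N^2/4$ entries of this block. One of them has modulus at most $\Lambda$.

\emph{Step 2: the entries of $B$ of modulus greater than $2\Lambda$ have density less than $\gamma$.}
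Otherwise, for some $\omega\in\{\pm1,\pm\mathrm i\}$, the entries with $\operatorname{Re}(\omega B_{\alpha\beta})>\Lambda$ have density at least $\gamma/4$. The real matrix $\operatorname{Re}(\omega B)$ has rank at most $2m$, so its entries are scalar products in $\R^{2m}$. By lemma \ref{lem:FPS}, it exceeds $\Lambda$ on a rectangle with sides of density at least $\eta$. This contradicts step 1.

By lemma \ref{lem:outliers}, there is now a rectangle $\mathcal A\times\mathcal B$ on which $|B_{\alpha\beta}|\leq2m^2\Lambda$, and such that the complements $\mathcal A^c$ and $\mathcal B^c$ have density at most $\epsilon^2/36$.

\emph{Step 3: the contribution of $\mathcal A\times\mathcal B$ to $\langle\Phi,X\rangle$.}
Let $\tilde B$ equal $B$ on this rectangle and $0$ elsewhere. Its rank is at most $m$. Blocks with $\varphi(x,z)=0$ do not contribute, because $\Phi$ vanishes on them. On the other blocks, $0<|\varphi(x,z)|\leq d<P$. Up to a permutation, $U^{xz}$ is then a submatrix of the Fourier matrix of size $P$, so $\|U^{xz}\|\leq\sqrt P$. Consequently
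\begin{equation}
 |\langle\tilde B^{xz},U^{xz}\rangle|\leq\sqrt P\,\|\tilde B^{xz}\|_*\leq\sqrt{Pm}\,\|\tilde B^{xz}\|_{HS}\leq2m^{5/2}\Lambda N\sqrt P .
\end{equation}
There are $4^d$ blocks, each with a weight $|\varphi|/(dM^2)\leq4^{-d}N^{-2}$. Since $N\geq P/2$, the total is at most $4m^{5/2}\Lambda/\sqrt P\leq\epsilon/2$.

\emph{Step 4: the remaining entries.}
They form two rectangles: the rows in $\mathcal A^c$ with all columns, and $\mathcal A\times\mathcal B^c$. Each has a side of density at most $\epsilon^2/36$, so the indicator of any of their subrectangles has nuclear norm at most $\epsilon M/6$. Since $\varphi(x,z)=l-\sum_{k=1}^d\one_x(k)\one_z(k)$, the restriction of $\Phi$ to either rectangle has nuclear norm at most $(l/d+1)\epsilon/6\leq\epsilon/4$. As $\|X\|\leq1$, the two together contribute at most $\epsilon/2$.
\end{proof}

\subsection{Worst case operators}

\begin{theorem}\label{thm:lower}
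For every $\epsilon>0$ there is $C=C(\sigma,\epsilon)$ with the following property. Let $m\geq2$. On $\Omega$, and on every $\Omega_n$ with $n\geq\exp(C(m\log m)^2)$, there is an operator $H\in\K(\sigma)$ of finite rank and with a real kernel such that
\begin{equation}
 \Err_m(H)\geq\delta(\sigma)-\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\delta(\sigma)$, let $r$ be the number of terms of $\sigma$ exceeding $\delta$, and set $\tau_a=\sigma_a-\delta$ for $a\in[r]$. Then $\|\tau\|_2=\delta$. Let $W$ be the $r\times2^r$ matrix whose columns are all the sign vectors. The rows of $2^{-r/2}W$ are orthonormal.

Let $q\geq2$ be an integer and let $0<\epsilon'<1$. Both will be chosen below. Set $\theta=1-1/q$ and $\nu=1/(4q)$. Take a multiple $d$ of $4q$ and a prime $P>2^r$ that satisfy the hypotheses of proposition \ref{prop:core} for $(\nu,\epsilon')$. The integers
\begin{equation}
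 l_{ab}=(1+\theta W_{ab})\,d/4
\end{equation}
equal $\nu d$ or $(1/2-\nu)d$. Let $U^{(ab)}$ and $\Phi^{(ab)}$ be the matrices \eqref{eq:gadget} with $l=l_{ab}$, and let $O$ be the $M\times M$ matrix with all entries $1/M$. We define three block matrices, with $r\times2^r$ blocks:
\begin{equation}
 U=\big(U^{(ab)}\big),\qquad A=\big(2^{-r/2}\sigma_aW_{ab}\,O\big),\qquad Z=\big(2^{-r/2}\,4\theta^{-1}\tau_a\,\Phi^{(ab)}\big).
\end{equation}
Since $O$ is a projection of rank one, the nonzero singular values of $A$ are $\sigma_1,\dots,\sigma_r$. We bound $\Err_m(A;U)$ from below by testing against $Z$.

We have $4\Phi^{(ab)}=\theta W_{ab}O-\Psi$, where $\Psi$ has entries $(4|x\cap z|-d)/(dM)$. In terms of the signs $s_k(x)=2\cdot\one_x(k)-1$,
\begin{equation}
 4|x\cap z|-d=\sum_{k=1}^ds_k(x)+\sum_{k=1}^ds_k(z)+\sum_{k=1}^ds_k(x)s_k(z).
\end{equation}
The $s_k$ are centered and orthonormal for the uniform probability. It follows that $\langle\Psi,O\rangle=0$ and $\|\Psi\|_*\leq(2\sqrt d+d)/d$. From
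\begin{equation}
 Z=\big(2^{-r/2}\diag(\tau)W\big)\otimes O-\theta^{-1}\big(2^{-r/2}\tau\one^*\big)\otimes\Psi
\end{equation}
we obtain
\begin{equation}
 \langle Z,A\rangle=\sum_a\tau_a\sigma_a=\delta\,(\|\tau\|_1+\delta),\qquad\|Z\|_*\leq\|\tau\|_1+\frac{1+2/\sqrt d}{\theta}\,\delta .
\end{equation}
In the infimum defining $\Err_m(A;U)$, we may assume that $\|X\|\leq2\sigma_1$. Proposition \ref{prop:core}, applied to each block of $X$, then gives $|\langle Z,X\rangle|\leq2^{r/2+4}\|\tau\|_1\sigma_1\epsilon'$. Since $\|A-X\|\,\|Z\|_*\geq|\langle Z,A-X\rangle|$,
\begin{equation}
 \Err_m(A;U)\geq\frac{\delta\,(\|\tau\|_1+\delta)-2^{r/2+4}\|\tau\|_1\sigma_1\epsilon'}{\|\tau\|_1+\delta(1+2/\sqrt d)/\theta}.
\end{equation}
This is at least $\delta-\epsilon/2$ once $q$, $1/\epsilon'$ and $d$ exceed a constant depending only on $\sigma$ and $\epsilon$. We fix such $q$ and $\epsilon'$. We can then take $d=O(m\log m)$ and, by Bertrand's postulate, $\log P=O(d)$, with implied constants depending only on $\sigma$ and $\epsilon$.

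It remains to apply lemma \ref{lem:down}, with $D=r+d+2$ and
\begin{equation}
 \bv_{(a,x,i)}=\big(i\one_{\{a\}},\ i\one_x,\ 0,\ 0\big),\qquad\bw_{(b,z,j)}=\big(j(l_{ab})_{a\in[r]},\ -j\one_z,\ j,\ b\big).
\end{equation}
Their scalar product is $ij(l_{ab}-|x\cap z|)$, as required. The vectors $\bv$ are distinct, with entries of modulus less than $P/2$. The vectors $\bw$ are distinct modulo $P$, since $j$, $b$ and then $z$ can be read from them. Changing $i$ to $-i$ changes the sign of $\bv$ and preserves the row of $A$, so the kernel is real. Finally, a multiple $L$ of $P$ with $\log L=O(d)$ makes the loss in lemma \ref{lem:down} at most $\epsilon/2$, and then $\log L^{D+1}=O((m\log m)^2)$.
\end{proof}

\section{Summary and extensions}\label{sec:summary}

\subsection{A summary of the results}

\begin{theorem}\label{thm:main}
On $\Omega$, the sequence $\sup_{H\in\K(\sigma)}\Err_m(H)$ is nonincreasing and tends to $\delta(\sigma)$. On $\Omega_n$, let $m(n,\epsilon)$ be the least order such that $\Err_m(H)\leq\epsilon$ for all $H\in\K(\sigma)$.
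\begin{itemize}
 \item If $\epsilon>\delta(\sigma)$, then $m(n,\epsilon)$ is bounded independently of $n$.
 \item If $0<\epsilon<\delta(\sigma)$, then $m(n,\epsilon)\geq c\sqrt{\log n}/\log\log n$ for all large $n$, where $c=c(\sigma,\epsilon)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For the upper bounds, take $r$ large and the tolerance small in theorem \ref{thm:upper}. The lower bounds are theorem \ref{thm:lower}, whose condition on $n$ holds when $2\leq m\leq c\sqrt{\log n}/\log\log n$ with $c$ small enough.
\end{proof}

This proves \eqref{eq:main} and, with theorem \ref{thm:rank1}, also \eqref{eq:mainrank1}. Table \ref{table} lists the main cases. Its last line is proved in the next subsection.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\emph{Class of operators} & \emph{Limit of the worst case error}\\ \hline
$\rank H=1$, $\|H\|\leq1$ & $1/2$\\ \hline
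$\rank H\leq r$, $\|H\|\leq1$ & $\sqrt r/(1+\sqrt r)$\\ \hline
$\K(\sigma)$ with $\sigma_2\leq\sigma_1/2$ & $\sigma_1/2$\\ \hline
$\K(\sigma)$ in general & $\delta(\sigma)$\\ \hline
$\|H\|_{HS}\leq1$ & $1/2$\\ \hline
\end{tabular}
\caption{Worst case spectral error on the circle as the order tends to infinity.}\label{table}
\end{table}

\subsection{Comparison with the singular value decomposition}

Let $J$ be the integral operator whose kernel is the TVIR of $H$. The SVD construction analyzed in \cite{EW} gives $\Err_k(H)\leq(\sum_{j>k}\sigma_j(J)^2)^{1/2}$. A bounded number of extra terms improves this bound by a factor close to two, and this factor is the best possible.

\begin{corollary}\label{cor:svd}
For every $\epsilon>0$ there is an integer $m(\epsilon)$ such that, for every Hilbert-Schmidt operator $H$ on $\Omega$ and every $k\geq0$,
\begin{equation}\label{eq:svd}
 \Err_{k+m(\epsilon)}(H)\leq\Big(\frac12+\epsilon\Big)\Big(\sum_{j>k}\sigma_j(J)^2\Big)^{1/2}.
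\end{equation}
For any fixed $k$ and any fixed number of extra terms, the inequality with a constant smaller than $1/2$ fails for some $H$.
\end{corollary}
\begin{proof}
Let $H'$ be the residual of the SVD construction of order $k$. Its Hilbert-Schmidt norm is the square root in \eqref{eq:svd}, and we may assume that it equals $1$. The singular values $\sigma$ of $H'$ satisfy $\sigma_1\leq1$, $\sigma_{r+1}\leq r^{-1/2}$ and, by lemma \ref{lem:delta}, $\delta(\sigma)\leq1/2$. Apply theorem \ref{thm:upper} to $H'$ with $r=\lceil4/\epsilon^2\rceil$ and tolerance $\min(1,\epsilon/6)$. For the last claim, take the rank one operators of theorem \ref{thm:lower} with $\sigma=(1,0,0,\dots)$, for which the square root is at most $1$.
\end{proof}

\subsection{A single operator}

For a fixed Hilbert-Schmidt operator, $\Err_m(H)$ tends to zero by \eqref{eq:svd}. The barrier implies that it can do so arbitrarily slowly, even in rank one.

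\begin{corollary}
For every sequence $\epsilon_m\to0$, there is a rank one operator $H$ on $\Omega$ such that $\Err_m(H)\geq\epsilon_m$ for all large $m$.
\end{corollary}
\begin{proof}
Choose $2\leq m_1<m_2<\dots$ such that $\epsilon_m\leq4^{-k-1}/3$ for $m\geq m_k$. The proof of theorem \ref{thm:lower} gives unit vectors $f_k,g_k$ with $\Err_{m_k}(f_kg_k^*)\geq1/3$, where $f_k$ is a trigonometric polynomial. In lemma \ref{lem:down}, we may replace $\xi_\alpha$ by $2^k\xi_\alpha$ and $I_\beta$ by $2^{-k}I_\beta$, since this preserves \eqref{eq:phase}. We may thus assume that $g_k$ is supported in $[0,2^{-k})$.

The error $\Err_m(fg^*)$ does not change when $g$ is translated, nor when $f$ and $g$ are multiplied by the same $e_\xi$. We can therefore give the $g_k$ disjoint supports and the $f_k$ disjoint spectra. Set $H=(\sum_k2^{-k}f_k)(\sum_k2^{-k}g_k)^*$. The set $\CP_m$ is stable under restricting the input to $\supp g_k$ and the output to the spectrum of $f_k$. Hence $\Err_{m_k}(H)\geq4^{-k}/3$. For $m_{k-1}\leq m\leq m_k$, we get $\Err_m(H)\geq4^{-k}/3\geq\epsilon_m$.
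\end{proof}

\subsection{Other expansions and higher dimensions}

Formula \eqref{eq:main} remains true in three other settings.
\begin{itemize}
 \item \emph{The opposite order.} The expansions $\sum_kw_k\odot(h_k\star u)$ are the adjoints of \eqref{eq:cp}, and $\K(\sigma)$ is stable under taking adjoints.
 \item \emph{Real kernels, filters and windows.} The operators of theorem \ref{thm:lower} are real. For a real $H$, the real part of an expansion of order $m$ is a real expansion of order $2m$, and its error is no larger.
 \item \emph{The torus $\Omega^k$.} Lemma \ref{lem:up} holds with cubes in place of intervals. Lemma \ref{lem:down} holds with the frequencies $(\xi_\alpha,0,\dots,0)$ and the sets $I_\beta\times\Omega^{k-1}$.
\end{itemize}

\section{Conclusion}

The singular values of a compact operator guarantee a spectral error arbitrarily close to $\delta(\sigma)$ for expansions of bounded order, and they guarantee nothing smaller. Beyond that level, a uniform bound requires other information on the operator, such as the smoothness of its impulse responses.

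The value of the barrier is exact, but the orders are not known to be optimal. The order in theorem \ref{thm:upper} grows faster than exponentially in $r$. The grids in theorem \ref{thm:lower} are far larger than those used in practice, and we do not know whether $m(n,\epsilon)$ grows like a power of $\log n$ or faster below the barrier. We also do not know whether a barrier remains when terms of both orders are allowed in the same sum.

\end{document}
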